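# Optimal Upgrading over a Fixed Non-Binary Input Alphabet Is NP-Hard, but Can Be Matched with Slightly More Letters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a channel with $q$ input letters, a finite output alphabet $\mathcal Y$, and a given input distribution. Among the channels with $L\ge q$ output letters that are upgraded with respect to $W$, one would like to find the channel of least mutual information. This problem is solved for $q=2$, and was left open for $q>2$ by Ordentlich and Tal. We show that it is NP-hard for every fixed $q\ge3$. Nevertheless, for fixed $q$ and $\epsilon\in(0,1]$, a polynomial-time algorithm finds an upgraded channel with at most $(1+\epsilon)L+q+1$ letters that is at least as good as the best one with $L$ letters. For $q\ge4$ this allowance is nearly the smallest possible. Namely, for every fixed $\delta>0$, it is NP-hard to come within a factor $2^{|\mathcal Y|}$ of the optimal excess information using $L+L^{1-\delta}$ letters. Finally, for fixed $q$, a factor $1+\epsilon$ is attained with $(q/\epsilon)^{O(q)}L$ letters in $O(|\mathcal Y|\log^2|\mathcal Y|)$ operations on real numbers.

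## I. Introduction

Arıkan's polar codes [1] are constructed by ranking synthetic channels whose output alphabets grow exponentially with the code length. Tal and Vardy [2] made this ranking practical by replacing each channel, after every polarization step, with one having only $L$ output letters. A degraded replacement certifies that a synthetic channel is reliable. An upgraded replacement certifies that it is noisy, as is needed, for example, when coding for asymmetric channels [3]. The cost of a replacement is the change it causes in the mutual information.

For binary inputs, the best replacement can be found by dynamic programming, both for degrading [4] and for upgrading [5, Section V]. Upgrading algorithms for an input alphabet of size $q>2$ appear in [6], [7] and [8]. The algorithm of Ordentlich and Tal [8] has cost $O(L^{-2/(q-1)})$, which matches the lower bound of [5] for the worst channel. The recent work [9] sharpens the worst-case bounds for binary-input symmetric channels.

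A worst-case bound does not say how far an algorithm is from the best upgrade of the channel at hand. Finding that upgrade for $q>2$ is stated as an open problem in [8, Section II]. We know of no earlier hardness result or approximation guarantee for it when $q$ is fixed. When $q$ grows with the instance, degrading is hard to approximate [10], and the existence of an upgrade with $L<q$ letters is the NP-hard nonnegative rank problem [11].

Our main contribution answers the question of [8] in two parts. The problem is NP-hard already for $q=3$, and for $q\ge4$ it is NP-hard to approximate even within an exponential factor. Yet, for every fixed $q$ and $\epsilon$, the optimal $L$-letter cost can be matched in polynomial time using $(1+\epsilon)L+q+1$ letters.

The degree of this polynomial depends on $q$ and $\epsilon$. As a second contribution, we give an algorithm that runs in near-linear time for fixed $q$. It comes within a factor $1+\epsilon$ of the optimum on every channel, using a constant multiple of $L$ letters, and so it also attains the power law of [8]. The constants in both analyses are large, and we make no claims about practical performance.

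Several of our tools come from elsewhere. With a quadratic cost, upgrading is the dual quantization of Pagès and Wilbertz [12]. Our main algorithm follows the analysis of local search for $k$-means through separators made of added points [13]–[15]. Here, however, a data point is split among several letters that may be far apart, and the cost is not a function of a distance. The two problems also behave differently: Euclidean $k$-means in fixed dimension has an approximation scheme that needs no extra centers [15].

Section II states the problem, and Section III recasts it geometrically. The main algorithm is described in Section IV and analyzed in Section V. Section VI gives the faster algorithm, and Section VII the hardness results. A numerical subroutine is deferred to the Appendix.

## II. Setting

We are given a channel $W:\mathcal X\to\mathcal Y$ and an input distribution $P_X$ of full support. Write $q=|\mathcal X|\ge2$ and $n=|\mathcal Y|$. A channel $Q$ with input alphabet $\mathcal X$ is an *upgrade* of $W$ if $W$ is the concatenation of $Q$ and some other channel. Its *cost* is $I(P_X,Q)-I(P_X,W)$. For $L\ge q$, let

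$$\mathrm{OPT}_L=\min\{I(P_X,Q)-I(P_X,W):\ Q\text{ is an upgrade with at most }L\text{ output letters}\}.$$

The noiseless channel is a candidate, and the minimum is attained by compactness.

Throughout, $q$ is a constant and logarithms are natural. In statements about polynomial time and NP-hardness, the probabilities are rational numbers written in binary.

## III. Geometric Representation

### A. Notation

Let $w_y=P_Y(y)$ and $p^y=P_{X|Y}(\cdot|y)$. We call $p^y$ a *data point* of weight $w_y$. It lies in the probability simplex $\Delta\subset\mathbb R_+^q$. After dropping and merging letters, we may assume that the weights are positive and the data points distinct. For $p,z\in\mathbb R_+^q$, put

$$\phi(p)=\sum_xp_x\log p_x,\qquad D(z\|p)=\sum_x\Big(z_x\log\frac{z_x}{p_x}-z_x+p_x\Big),\qquad \rho(p,z)=\max_x\big|\sqrt{p_x}-\sqrt{z_x}\big|.$$

We refer to the numbers $\sqrt{p_x}$ as *root coordinates*.

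A *split* of $p$ over a finite set $Z\subset\mathbb R_+^q$ is a random vector $\mathsf z\in Z$ with mean $p$. Its cost is $\mathbb E\phi(\mathsf z)-\phi(p)=\mathbb ED(\mathsf z\|p)$. Let $c(p,Z)$ be the least cost of a split, with $c(p,Z)=\infty$ if there is none. By linear programming duality,

$$\phi(p)+c(p,Z)=\sup\{\ell(p):\ \ell\text{ is affine and }\ell\le\phi\text{ on }Z\}.\tag{1}$$

Finally, let $\mathrm{cost}(Z)=\sum_yw_y\,c(p^y,Z)$.

### B. Restatement of the setting

**Lemma 1.** We have $\mathrm{OPT}_L=\min_{|Z|\le L}\mathrm{cost}(Z)$, whether $Z$ ranges over subsets of $\Delta$ or of $\mathbb R_+^q$. Discarding the origin and rescaling the other points of $Z$ into $\Delta$ does not increase $\mathrm{cost}(Z)$.

*Proof:* An upgrade with output $Y'$ corresponds to a Markov chain $Y-Y'-X$ with the given law of $(X,Y)$. Conditioned on $Y=y$, the posterior $P_{X|Y'}$ is a split of $p^y$. Conversely, splits of the data points over $Z\subset\Delta$ define such a chain. Their weighted cost is $H(X|Y)-H(X|Y')$, which is the cost of the upgrade.

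Now let $\mathsf z$ be a split of $p\in\Delta$ over a subset of $\mathbb R_+^q$. Giving $z/\|z\|_1$ the probability $\|z\|_1\mathbb P(\mathsf z=z)$ yields another split of $p$. Its cost is smaller by $\mathbb E[\|\mathsf z\|_1\log\|\mathsf z\|_1]$, which is nonnegative since $\mathbb E\|\mathsf z\|_1=1$. ∎

We therefore call the points of $Z$ *letters*. Leaving the simplex lets us treat the coordinates separately, much as the one-hot representation does in [8]. For $t$ in an interval $I$, let $g(t,I)$ be the height at $t$ of the chord of $t\log t$ over $I$, measured from the graph.

**Lemma 2.**

(a) The $x$th term of $D(z\|p)$ is at least $(\sqrt{z_x}-\sqrt{p_x})^2$. Hence $c(p,Z)\ge\min_{z\in Z}\rho(p,z)^2$.

(b) A point $p$ of a box $\prod_xI_x$ has a split over the corners of cost $\sum_xg(p_x,I_x)$. Moreover, $g(t,[a,b])\le(\sqrt b-\sqrt a)^2$.

*Proof:* Part (a) follows from $\log u\ge2(1-u^{-1/2})$. For (b), round the coordinates independently and without bias. The bound on $g$ is trivial for $t=0$. For $t>0$, the inequality $\log u\le u-1$ gives

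$$g(t,[a,b])\le\frac{(t-a)(b-t)}t=a+b-t-\frac{ab}t\le(\sqrt b-\sqrt a)^2.\qquad∎$$

## IV. The Algorithm

Fix $\epsilon\in(0,1]$ and let $L'=\lfloor(1+\epsilon)L\rfloor$. If $n\le L$, we return $W$. Otherwise, for any $L$ letters, some data point is no closer to them than half the least $\rho$-distance between data points. Since $\rho(p,p')\ge\|p-p'\|_\infty/2$ on $\Delta$, Lemma 2(a) gives

$$\mathrm{OPT}_L\ge\mu:=\frac1{16}\min_yw_y\cdot\min_{y\ne y'}\|p^y-p^{y'}\|_\infty^2.\tag{2}$$

Put $\eta=\mu/(4n^2)$, and let $\mathcal E$ be the set of the $q$ vertices of $\Delta$. Let $M=M(q,\epsilon)$ be the constant of Lemma 8 below. An *exchange* deletes $j\le M$ letters from a set $Z$ and inserts at most $j$ arbitrary points of $\Delta$. The case $j=0$ is allowed.

The algorithm has three steps:

1. Start with any set $Z$ of $L'$ rational points of $\Delta$.
2. Repeat $\lceil n\log(q/\eta)\rceil$ times: perform an exchange that minimizes $\mathrm{cost}(\mathcal E\cup Z)$ to within $\eta$, and pad $Z$ back to $L'$ points.
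3. Add to $\mathcal E\cup Z$ the data point that contributes most to the cost, and return the corresponding channel.

**Theorem 3.** Fix $q\ge2$ and $\epsilon\in(0,1]$. Given rational $P_X$ and $W$, and $L\ge q$, the algorithm runs in deterministic polynomial time. It returns an upgrade $Q$ of $W$ with at most $(1+\epsilon)L+q+1$ output letters and

$$I(P_X,Q)-I(P_X,W)\le\mathrm{OPT}_L.$$

## V. Proof of Theorem 3

### A. Informal explanation

We would like to choose a small region and replace the current letters in it by those of an optimal set $Z^*$. The difficulty is that a data point may rely on a distant letter, so the replacement can do harm far away.

A wall of extra letters around the region prevents this. A split that crosses the wall can be stopped at the wall, and if the wall is fine enough, stopping saves more than rounding to its letters costs. We will divide space into regions that hold boundedly many letters each, using few wall letters in total. The gains from the regions then add up to the whole gap between the current cost and $\mathrm{OPT}_L$.

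### B. Formal proof

A *cap* is a set $\{u\in\mathbb R_+^q:\phi(u)<\ell(u)\}$ with $\ell$ affine. A finite set $A$ *separates* $p$ from $z$ if every cap containing both $p$ and $z$ meets $A$. This relation is symmetric in $p$ and $z$, and it holds whenever $z\in A$. It is also transitive: if $G$ separates $p$ from $z$, and $A$ separates $p$ from every point of $G$, then $A$ separates $p$ from $z$.

**Claim 4.** If $A$ separates $p$ from every point of $Z$, then $c(p,A)\le c(p,Z)$.

*Proof:* Otherwise, (1) gives an affine $\ell$ with $\ell\le\phi$ on $A$ and $\ell(p)>\phi(p)+c(p,Z)$. Its cap contains $p$ and misses $A$. By (1) applied to $Z$, the cap also contains a point of $Z$. This is a contradiction. ∎

**Claim 5.** Let $o\in\mathbb R_+^q$ and $0<t\le r$. There is a set of $O((r/t)^{q-1})$ points that separates every $p$ with $\rho(p,o)\le r-t$ from every $z$ with $\rho(z,o)\ge r+t$.

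*Proof:* In root coordinates, tile the orthant by cubes of side $t/\sqrt q$. Take the corners of all tiles that meet the sphere $\{u:\rho(u,o)=r\}$.

Suppose that the cap of $\ell$ contains $p$ and $z$. Some point $u=\theta p+(1-\theta)z$, with $0<\theta<1$, lies on the sphere. It is at distance at least $t$ from both $p$ and $z$. By Lemma 2(a),

$$\ell(u)>\theta\phi(p)+(1-\theta)\phi(z)\ge\phi(u)+t^2.$$

By Lemma 2(b), $u$ has a split $\mathsf z$ over the corners of its tile with $\mathbb E\phi(\mathsf z)\le\phi(u)+t^2$. Thus $\mathbb E\phi(\mathsf z)<\mathbb E\ell(\mathsf z)$, and some corner lies in the cap. ∎

Put $\alpha=1-1/q$ and $\beta=1/(2\cdot3^q)$. The next claim uses the smallest-ball argument of [13].

**Claim 6.** There is a constant $C=C(q)$ such that, for every set $V\subset\mathbb R_+^q$ of $N>1/\beta$ points, there are a ball $B$ and sets $V_1\subseteq V\cap B$, $V_2\subseteq V\setminus B$ and $\Sigma\supseteq V\setminus(V_1\cup V_2)$ satisfying:

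- $|V_1|,|V_2|\ge\beta N$ and $|\Sigma|\le CN^\alpha$;
- $\Sigma$ separates every point of $B$ from every point of $V_2$, and every point outside $B$ from every point of $V_1$.

*Proof:* Take a smallest closed $\rho$-ball containing at least $\beta N$ points of $V$. Let it have center $o$ and radius $r_0>0$. The concentric ball of radius $2r_0$ is covered by $3^q$ balls of radius $2r_0/3$, so it contains at most $N/2$ points of $V$.

Divide $(r_0,2r_0]$ into $\lceil N^{1/q}\rceil$ equal intervals. One of them, say $(r-2t,r+2t]$, contains $\rho(v,o)$ for at most $N^\alpha$ points $v\in V$. Let $B$ be the closed ball of radius $r$ about $o$, and let

$$V_1=\{v:\rho(v,o)\le r-2t\},\qquad V_2=\{v:\rho(v,o)>r+2t\}.$$

Let $\Sigma$ consist of the other points of $V$, together with the sets of Claim 5 for the radii $r-t$ and $r+t$. The size bound follows from $r/t=O(N^{1/q})$. ∎

We now apply Claim 6 recursively, as in the graph divisions of [16].

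**Claim 7.** For every $\delta>0$ there is an integer $K=K(q,\delta)$ with the following property. For every finite $V_0\subset\mathbb R_+^q$, there are a partition of $\mathbb R_+^q$ into regions $\Omega_i$, sets $U_i\subseteq V_0\cap\Omega_i$, and sets $\Gamma_i$, such that:

1. $\Gamma_i$ separates every point of $\Omega_i$ from every point of $V_0\setminus U_i$;
2. $\Gamma_i$ separates every point of $U_i$ from every point outside $\Omega_i$;
3. $|U_i|+|\Gamma_i|\le K$, and $\sum_i|\Gamma_i|+|V_0\setminus\bigcup_iU_i|\le\delta|V_0|$.

*Proof:* We build a binary tree of triples $(\Omega,U,\Gamma)$, with $U$ and $\Gamma$ disjoint, starting from $(\mathbb R_+^q,V_0,\emptyset)$. If $V=U\cup\Gamma$ has more than $K$ points, apply Claim 6 to it. The first child is

$$\Omega'=\Omega\cap B,\qquad U'=(U\cap V_1)\setminus\Sigma,\qquad\Gamma'=(\Gamma\cap V_1)\cup\Sigma.$$

The second child is defined in the same way from $V_2$ and the complement of $B$. For large $K$, both children have fewer points than their parent, so the process ends. The leaves are the required triples.

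Properties 1 and 2 are vacuous at the root. We show that they pass to the first child; the second is symmetric. Each point of $V\setminus U'$ lies in $\Gamma'$ or in $V_2$. Hence

$$\Gamma'\text{ separates every point of }\Omega'\text{ from every point of }V\setminus U',\text{ and so from every point of }\Gamma.\tag{3}$$

Property 1 follows from (3), directly for points of $U\setminus U'$ and by transitivity for points of $V_0\setminus U$. For Property 2, let $z\in U'$ and $p\notin\Omega'$. If $p\notin B$, then $\Sigma$ separates them. Otherwise $p\notin\Omega$, so $\Gamma$ separates them. As $z\in\Omega'$, (3) and transitivity show that $\Gamma'$ does too.

It remains to prove the second bound in Property 3, which is trivial if the root is a leaf. A node with $N$ points has children with $N_1,N_2\ge\beta N$ points, where $N\le N_1+N_2\le N+2CN^\alpha$. By concavity,

$$N_1^\alpha+N_2^\alpha\ge(1+\gamma)N^\alpha,\qquad\gamma=\beta^\alpha+(1-\beta)^\alpha-1>0.$$

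Let $T$ be the sum of $N^\alpha$ over the internal nodes. Every leaf has at least $\beta K$ points. Summing the above inequalities over the tree gives

$$\gamma T\le\sum_{\text{leaves}}N^\alpha\le(\beta K)^{-1/q}\sum_{\text{leaves}}N\le(\be K)^{-1/q}\big(|V_0|+2CT\big).$$

Thus $T=O(K^{-1/q}|V_0|)$ for large $K$. Each cut raises $\sum|\Gamma|$ by at most $2|\Sigma|$ and lowers $\sum|U|$ by at most $|\Sigma|$. The quantity to be bounded is therefore at most $3CT$, which is at most $\delta|V_0|$ for large $K$. ∎

**Lemma 8.** There is a constant $M=M(q,\epsilon)$ such that, if $Z\subset\Delta$ has $L'$ points and $\mathrm{cost}(\mathcal E\cup Z)=\mathrm{OPT}_L+\xi$ with $\xi>0$, then some exchange lowers the cost by at least $\xi/n$.

*Proof:* Let $Z^*\subset\Delta$ be an optimal set of at most $L$ letters. Apply Claim 7 to $V_0=Z\cup Z^*$ with $\delta=\epsilon/3$, and put

$$R_i=U_i\cap Z,\qquad A_i=(U_i\cap Z^*)\cup\Gamma_i,\qquad s_i=|A_i|-|R_i|\in[-K,K].$$

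Since $|V_0|\le3L$, Property 3 gives $\sum_is_i\le L+\epsilon L-L'<1$. Hence $\sum_is_i\le0$.

We first partition the indices into groups of size at most $2K+1$, each having $\sum s_i\le0$. To do so, append dummy terms equal to $1$ until the total is zero. Order the terms so that the partial sums stay in $[-K,K]$, by taking a negative term exactly when the current sum is positive. By the pigeonhole principle, some nonempty block of at most $2K+1$ terms sums to zero. Remove it and repeat.

For a group $I$, let

$$Z_I=\Big(Z\setminus\bigcup_{i\in I}R_i\Big)\cup\bigcup_{i\in I}A_i.$$

After rescaling the new letters as in Lemma 1, this is an exchange with $M=K(2K+1)$.

If $p\in\Omega_i$ for some $i\in I$, then $A_i$ separates $p$ from all of $Z^*$, by Property 1. Claim 4 gives $c(p,\mathcal E\cup Z_I)\le c(p,Z^*)$. For any other $p$, the set $Z_I$ separates $p$ from every deleted letter, by Property 2. In this case, $c(p,\mathcal E\cup Z_I)\le c(p,\mathcal E\cup Z)$. The exchange therefore lowers the cost by at least

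$$\sum_{i\in I}\ \sum_{y:\,p^y\in\Omega_i}w_y\big(c(p^y,\mathcal E\cup Z)-c(p^y,Z^*)\big).$$

These numbers sum to $\xi$ over all groups, and at most $n$ of them are nonzero. ∎

*Proof of Theorem 3:* By Lemma 13 in the Appendix, each iteration of Step 2 takes polynomial time, and the letters it produces have $O(\log(1/\eta))$ bits. By (2), $\log(1/\eta)$ is polynomial in the input length.

Let $\xi_k$ be the positive part of $\mathrm{cost}(\mathcal E\cup Z)-\mathrm{OPT}_L$ after $k$ iterations. Then $\xi_0\le\log q$, and Lemma 8 gives $\xi_{k+1}\le(1-1/n)\xi_k+\eta$. Thus Step 2 ends with $\xi_k\le2n\eta$.

Step 3 removes the largest of the $n$ terms of the cost. By (2), what remains is at most

$$(1-1/n)(\mathrm{OPT}_L+2n\eta)\le\mathrm{OPT}_L-\mu/(2n).$$

The slack $\mu/(2n)$ lets us select the last letter, and solve the linear programs for the splits, with logarithms evaluated to polynomially many bits. The constraints of these programs are rational, so the result is an exact upgrade. ∎

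## VI. A Faster Upgrading Algorithm

In this section we count simple operations on real numbers. These are arithmetic, comparisons, logarithms, square roots, and locating the first binary digit in which two numbers differ.

A *dyadic cube* is one of the half-open cubes obtained by repeatedly cutting $[0,2)^q$ into $2^q$ equal children. We place these cubes in root coordinates, and sort the data points in depth-first order of the resulting tree. This is the usual Z-order, in which the data points in any dyadic cube are consecutive. A *run* is a set of consecutive data points.

A run $J$ is upgraded by a product of $q$ scalar upgrades. For each $x$, choose at most six of the values $\{p^y_x:y\in J\}$, including the smallest and the largest, and split every other value between its two chosen neighbors. Make the choice that minimizes the weighted cost. Let $f(J)$ be the sum of these $q$ minima. By Lemma 2(b), the resulting grid serves $J$ with at most $6^q$ letters at cost $f(J)$.

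Given an integer $m$, the algorithm has three steps. The second is the merging rule used for histograms in [17].

1. Sort the data points, and make each of them a run.
2. While there are more than $4m$ runs, group them into consecutive pairs, with at most one left over. Leave alone the $m$ pairs whose unions have the largest values of $f$, and merge every other pair.
3. Upgrade each run by its grid, and rescale the letters as in Lemma 1.

**Theorem 9.** Fix $q\ge2$, and let $\epsilon\in(0,1]$ and $L\ge q$. For a suitable $m$, the algorithm returns an upgrade with at most $(q/\epsilon)^{O(q)}L$ letters and cost at most $(1+\epsilon)\mathrm{OPT}_L$. It uses $O(n\log^2n)$ simple operations.

The proof rests on the following lemma. A *cut* is a position between two consecutive data points.

**Lemma 10.** There is an explicit $C_0=(q/\epsilon)^{O(q)}$ such that, for every $Z\subset\Delta$ with $|Z|\le L$, there are at most $C_0L$ cuts with the following property. Every run $J$ that straddles no cut satisfies

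$$f(J)\le(1+\epsilon/3)\sum_{y\in J}w_y\,c(p^y,Z).$$

*Proof:* All distances are measured by $\rho$. Let $\lambda=\lceil\sqrt{3q/\epsilon}\,\rceil$ and $\Lambda=2\lambda+2$. For a dyadic cube $B$ of side $s$, let $Z_B$ be the set of letters within distance $\Lambda s$ of $B$. Call $B$ *busy* if $Z_B$ has diameter at least $s$.

We count the busy cubes by a standard net argument. Choose nested sets $N_j\subseteq N_{j+1}\subseteq Z$, where $N_j$ is maximal with pairwise distances at least $2^{-j}$. Let $B$ be busy with side $s=2^{-j}$. Two letters of $Z_B$ at distance at least $s$ lie within less than $s/2$ of two distinct points of $N_{j+1}$. These points are less than $(2\Lambda+2)s$ apart. With $j_0=\lceil\log_2(2\Lambda+2)\rceil$, one of them therefore lies in $N_{j+1}\setminus N_{j-j_0}$, and we charge $B$ to it.

A letter is charged at no more than $j_0+1$ levels, and by at most $(2\Lambda+3)^q$ cubes at each level. For every child of a busy cube, place cuts at both ends of its run. This gives $C_0=2^{q+1}(j_0+1)(2\Lambda+3)^q$.

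Now let $J$ straddle no cut. We may assume that $|J|\ge2$, since singletons have $f=0$. Let $B$, of side $s$, be the smallest dyadic cube containing $J$. No dyadic cube $B'\subseteq B$ that meets $J$ is busy, for otherwise one of its children would contain all of $J$. In particular, the diameter $\delta$ of $Z_B$ is less than $s$. We set $\delta=0$ if $Z_B$ is empty.

Fix a data point $p$ of $J$. We claim that

$$c(p,Z)\ge\lambda^2\delta^2.\tag{4}$$

Suppose that $\delta>0$. The dyadic cube containing $p$ whose side lies in $(\delta/2,\delta]$ is not busy. Hence some letter of $Z_B$ is farther than $\Lambda\delta/2$ from $p$, and so all letters of $Z_B$ are farther than $\lambda\delta$. The other letters are farther than $\Lambda s$. Lemma 2(a) now gives (4).

For each $x$, let $I_x$ be the smallest interval containing $\{z_x:z\in Z_B\}$. The endpoints of $I_x$ divide the $x$th side of $B$ into at most three closed intervals of positive length. Each of these either lies inside $I_x$ or has interior disjoint from $I_x$. Let $R_x$ be one that contains $p_x$. Choosing the smallest and largest data value in each of the three intervals uses at most six values, and serves $p$ at cost at most $\sum_xg(p_x,R_x)$.

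Let $S$ be the set of $x$ for which the interior of $R_x$ is disjoint from $I_x$. For $x\notin S$, Lemma 2(b) gives $g(p_x,R_x)\le\delta^2$. By (4), these coordinates contribute at most $(\epsilon/3)c(p,Z)$ in total. It remains to show that

$$\sum_{x\in S}g(p_x,R_x)\le c(p,Z).\tag{5}$$

For $x\in S$, let $h_x(t)$ be $t\log t$ minus the affine function that agrees with it at the endpoints of $R_x$. For $x\notin S$, let $h_x(t)=(\sqrt t-\sqrt{p_x})^2$. By Lemma 2(a), every split $\mathsf z$ of $p$ has cost at least

$$\sum_{x\in S}g(p_x,R_x)+\mathbb E\sum_xh_x(\mathsf z_x).$$

So it suffices to check that $\sum_xh_x(z_x)\ge0$ for all $z\in Z$.

For $z\in Z_B$, every term is nonnegative. For $z\notin Z_B$, every term is at least $-s^2$, and some root coordinate $\sqrt{z_x}$ is farther than $\Lambda s$ from the corresponding side of $B$. The term of that coordinate is at least $\Lambda^2s^2\ge qs^2$. This is clear if $x\notin S$. If $x\in S$, it follows from Lemma 2(a), since outside $R_x$ the extended chord lies below the tangent at the nearer endpoint. This proves (5). ∎

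*Proof of Theorem 9:* Apply Lemma 10 to an optimal set, and let $m=\lceil(1+3/\epsilon)C_0L\rceil$. The output has at most $4m\cdot6^q$ letters.

The final runs that straddle no cut cost at most $(1+\epsilon/3)\mathrm{OPT}_L$ in total. There are at most $C_0L$ other final runs. When such a run $J$ was formed, there were $m$ disjoint unions with values at least $f(J)$. At least $3C_0L/\epsilon$ of them straddled no cut. By Lemma 10,

$$f(J)\le\frac{\epsilon}{3C_0L}(1+\epsilon/3)\mathrm{OPT}_L.$$

The total cost is thus at most $(1+\epsilon/3)^2\mathrm{OPT}_L\le(1+\epsilon)\mathrm{OPT}_L$.

As for the running time, a pass of Step 2 over $r>4m$ runs performs at least $(r-1)/4$ merges. Hence there are $O(\log n)$ passes, and it suffices to compute $f(J)$ in $O(|J|\log|J|)$ operations.

For each coordinate, sort the values and form prefix sums of $w$, $wt$ and $wt\log t$. The cost $G(a,b)$ of splitting all values in $[a,b]$ to its endpoints is then available in constant time. For $a\le a'\le b\le b'$, it satisfies the Monge inequality

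$$G(a,b)+G(a',b')\le G(a,b')+G(a',b).$$

Indeed, the contribution of a value $t$ outside $(a',b)$ satisfies the inequality because $g$ grows with the interval. On $[a',b]$, the difference of the two contributions is affine in $t$, so the endpoints suffice. Each of the five stages of the dynamic program that chooses the six values is therefore a monotone matrix search, which takes $O(|J|\log|J|)$ operations [18]. ∎

Suppose that, for every $s\in(0,1]$, the data points can be covered by $O(s^{-k})$ cubes of side $s$ in root coordinates. Then $\mathrm{OPT}_L=O(L^{-2/k})$ by Lemma 2(b), and the algorithm attains this rate without knowing $k$. The value $k=q-1$ is always admissible, which recovers the power law of [8].

## VII. Hardness Results

Rational points in the interior of $\Delta$ with positive rational weights define an instance, through $P_{X,Y}(x,y)\propto w_yp^y_x$. We build both instances for the Euclidean cost

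$$e(p,Z)=\min\mathbb E|\mathsf z-p|^2,$$

where the minimum is over splits, and then shrink them into the simplex. Such shrinking is standard for Bregman clustering [19].

### A. Four or more input letters

**Theorem 11.** Fix $q\ge4$ and $\delta\in(0,1)$. Given $P_X$, $W$, $L\ge q$ and a rational $\tau>0$, it is NP-hard to distinguish

$$\mathrm{OPT}_L\le\tau\qquad\text{from}\qquad\mathrm{OPT}_{\lfloor L+L^{1-\delta}\rfloor}>2^n\tau.$$

The instance consists of copies of a very flat three-dimensional polytope. Each vertex has one spare letter, which can point up or down. Each clause is a data point just above or below a face.

*Proof:* We reduce from planar monotone rectilinear 3-SAT, which is NP-complete [20]. Its variables are ordered, and every clause has at most three literals, all positive or all negative. Clauses of the same sign do not cross. That is, there are no $i<j<k<l$ with $i,k$ in one clause and $j,l$ in another of the same sign. After unit propagation, we may assume that each clause has two or three distinct variables.

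*Sites and constraints.* Give variable $i$ a positive site $3i-2$, a middle site $3i-1$ and a negative site $3i$. Let $N$ be the number of sites. Each site is to receive a sign, and a constraint $(C,\sigma)$ demands that some site in $C$ receive the sign $\sigma$.

A clause of sign $\sigma$ yields the constraint $(C,\sigma)$, where $C$ consists of the sites of type $\sigma$ of its variables. We add the links $(\{3i-2,3i-1\},-)$ and $(\{3i-1,3i\},+)$. The links forbid a variable from having $+$ at its positive site and $-$ at its negative site. They allow the patterns $(+,-,+)$ and $(-,+,-)$. Hence the constraints are satisfiable if and only if the formula is.

*The polytope.* We construct points $v_j=(a_j,t_j)\in\mathbb Z^2\times\mathbb Z$. For every constraint $(C,\sigma)$, we also construct an affine function $F(a,t)$, with coefficient $\sigma$ on $t$, such that

$$F(v_j)=0\ \text{ for }j\in C,\qquad F(v_j)\le-1\ \text{ for }j\notin C.\tag{6}$$

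Let $a_j=(j,j^2)$, and let $\ell_{ik}$ be the affine function on the plane with $\ell_{ik}(a_j)=(j-i)(j-k)$ for all $j$. Let $\mathcal P^\sigma$ be the set of pairs $i<k$ that occur together in a clause constraint of sign $\sigma$. Put

$$h^\sigma=\sum_{(i,k)\in\mathcal P^\sigma}|\ell_{ik}|,\qquad T=1+\max_{j,\sigma}h^\sigma(a_j).$$

Set $t_j=\sigma(T-h^\sigma(a_j))$ at a site of type $\sigma$, and $t_j=0$ at a middle site. For a clause constraint, take

$$F(a,t)=\sigma t-T+\sum_{(i,k)\in\mathcal P^\sigma}s_{ik}\ell_{ik}(a),\qquad s_{ik}=\operatorname{sgn}\sum_{j\in C}\ell_{ik}(a_j)\in\{0,\pm1\}.$$

At a site $j$ of type $\sigma$, we have $F(v_j)=\sum\big(s_{ik}\ell_{ik}(a_j)-|\ell_{ik}(a_j)|\big)$. Since clauses do not cross, no $\ell_{ik}$ takes both a positive and a negative value on $C$. Thus this sum vanishes for $j\in C$.

For $j\notin C$, the point $a_j$ lies strictly beyond a side of the triangle spanned by $C$, or off the line through $C$ when $|C|=2$. The term of that pair is a negative integer, and no term is positive. At sites not of type $\sigma$, we have $F(v_j)\le-T+h^\sigma(a_j)\le-1$.

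For a link $(\{i,i+1\},\sigma)$, let $\ell$ be an affine function with integer coefficients that takes the values $t_i$ and $t_{i+1}$ at $a_i$ and $a_{i+1}$. Take $F=\sigma(t-\ell(a))-T'\ell_{i,i+1}(a)$ with a large integer $T'$. This satisfies (6), since $\ell_{i,i+1}$ is positive at all other sites.

Let $M\ge1000$ be an integer that exceeds the gradient norms of all these functions. Apply the map $(a,t)\mapsto(M^3a,Mt)$, multiply each $F$ by $M$, and keep the same names. Now the sites are at least $M^3$ apart, and (6) holds with $-M$ in place of $-1$. The gradient of $F$ is $\sigma\mathbf e_3$ plus a horizontal vector of length at most $1/M$.

*The data.* For each site, place two *anchors* $v_j\pm\mathbf e_3$ of weight $M$, and a *probe* $v_j+\mathbf e_1$ of weight $1$. For each constraint, place the point

$$m_C=\frac1{|C|}\Big(\sum_{j\in C}v_j+10\mathbf e_1+9\sigma\mathbf e_3\Big)$$

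with weight $D_0^{-2}$. Here $D_0$ is an integer bounding the diameter of the set formed by these data points and all the points $v_j+10\mathbf e_1\pm9\mathbf e_3$.

Take $r=(3N)^{\lceil1/\delta\rceil}$ translated copies of this configuration, more than $2D_1$ apart, where $D_1=MD_0^2$. Let $L=3Nr$, so that $L^{1-\delta}<r$. The number $n$ of data points does not depend on $M$.

*A satisfiable formula.* Given satisfying signs $\sigma_j$, use the anchors and the points $z_j=v_j+10\mathbf e_1+9\sigma_j\mathbf e_3$ as letters in every copy. A probe equals $\frac1{10}z_j+\frac9{10}(v_j-\sigma_j\mathbf e_3)$, and this split costs $18$. Each $m_C$ is the average of one letter $z_j$ and the other sites of $C$, each of which is the midpoint of its anchors. So its weighted cost is at most $1$. The total cost is at most $18n$.

*An unsatisfiable formula.* We use the following observation. Let $F$ be affine with gradient norm at most $2$, and let $R\ge1$. If $F(z)\le F(p)-\frac12$ for every letter $z$ within distance $R$ of $p$, then

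$$e(p,Z)\ge R/5.\tag{7}$$

Indeed, every letter then satisfies $F(z)-F(p)+\frac12\le\frac5{2R}|z-p|^2$, and we take expectations.

Suppose that $|Z|<L+r$ and that the cost is below $M/100$. Some copy has at most $3N$ letters within distance $D_1$ of its data. Each of its anchors has a letter within distance $1/10$. By (7), applied to the first coordinate, each probe has a third letter within distance $M/10$. Thus each site has three letters within distance $M/5$, and these are all the letters near the copy.

Give site $j$ the sign of the vertical displacement of its third letter from $v_j$, breaking ties arbitrarily. Some constraint $(C,\sigma)$ is violated. For its function $F$, we have $F(m_C)\ge(9-10/M)/3>2$. On the other hand:

- a letter at a site outside $C$ has $F\le-M+2M/5<0$;
- a letter near an anchor of a site in $C$ has $F\le1.3$;
- the third letter of a site in $C$ has $F\le1/5$.

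By (7), the point $m_C$ contributes at least $D_0^{-2}D_1/5=M/5$. This is a contradiction.

*Passing to the simplex.* Map $\mathbb R^3$ into the affine hull of $\Delta$, around the uniform distribution, by a small rational multiple of the orthogonal vectors

$$(1,1,-1,-1),\qquad(1,-1,1,-1),\qquad(1,-1,-1,1),$$

padded with zeros. Choose the multiple so that the data points, and the letters used in the satisfiable case, have all coordinates at least $1/(2q)$. For a data point $p$ and any $z\in\Delta$, Pinsker's inequality and the $\chi^2$ bound give

$$\tfrac12|z-p|^2\le D(z\|p)\le2q|z-p|^2.$$

Projecting letters orthogonally onto the image of $\mathbb R^3$ does not increase the Euclidean cost. The bounds in the two cases therefore differ by a factor of at least $M/(7200qn)$. Take $M>7200qn2^n$. All numbers in the instance have polynomially many bits. ∎

### B. Three input letters

**Theorem 12.** There is a constant $c_0$ such that, for $q=3$ and given $P_X$, $W$, $L\ge3$ and a rational $\tau>0$, it is NP-hard to distinguish $\mathrm{OPT}_L\le\tau$ from $\mathrm{OPT}_L>(1+n^{-c_0})\tau$.

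*Proof:* We reduce from independent set in planar graphs of maximum degree three, which is NP-hard [21]. We may assume that all degrees are two or three. Such a graph $G$ can be drawn in polynomial time on a grid of polynomial size, with its edges following internally disjoint grid paths [22]. Scale the drawing so that this grid is $16\mathbb Z^2$.

*The conflict graph.* The points of $4\mathbb Z^2$ on the drawing are called *rooms*. In coordinates centered at a room, its *doors* are $(\pm2,0)$ and $(0,\pm2)$. Its *posts* are $(\pm2,\pm1)$ and $(\pm1,\pm2)$. Neighboring rooms share a door and two posts. The doors on the drawing are declared to be *sites*.

A room is *straight* if it has exactly two sites and they are opposite. In that case, these two sites *conflict*. Every other room is *bent*, and two of its sites conflict if they are not opposite.

The conflict graph $G'$ is a subdivision of $G$. A vertex of degree three is represented by the site that conflicts with both other sites of its room. Declaring a third door of a straight room to be a site subdivides an edge once more. Every edge of $G$ has a room where this can be done without affecting other rooms, namely the midpoint of a grid segment of length $16$.

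We may therefore arrange that every edge is subdivided an even number of times. Each double subdivision raises the independence number by exactly one. Hence it is NP-hard to decide whether $G'$ has an independent set of a given size $k\le|V(G')|$.

*The probes.* Each room receives a probe $m$ of weight $1$ and two parameters. In a bent room, $m=(0,0)$ and $(b,\beta)=(5,\frac12)$. In a straight room, rotated so that its sites are $(\pm2,0)$, we take $m=(0,1)$ and $(b,\beta)=(4,\frac25)$.

Suppose that the letters are all the posts and a set $S$ of sites, of which $j$ belong to the room. Up to symmetry, the cases are as follows.

| Room | Its sites in $S$ | $\ell(u)$ | $\ell(m)-\lvert m\rvert^2$ | $b-\beta j$ |
|---|---|---|---|---|
| bent | none | $5$ | $5$ | $5$ |
| bent | $(2,0)$ | $9/2-u_1/4$ | $4.5$ | $4.5$ |
| bent | $(\pm2,0)$ | $4$ | $4$ | $4$ |
| bent | $(2,0),(0,2)$ | $(22-u_1-u_2)/5$ | $4.4$ | $4$ |
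| bent | three sites | $4$ | $4$ | $3.5$ |
| straight | none | $5$ | $4$ | $4$ |
| straight | $(2,0)$ | $(22-u_1+u_2)/5$ | $3.6$ | $3.6$ |
| straight | $(\pm2,0)$ | $4+u_2/2$ | $3.5$ | $3.2$ |

In each row, $\ell(u)\le|u|^2$ at the letters of the room, and also whenever $|u|\ge3$. All other letters have $|u|\ge\sqrt{13}$. Hence $e(m,Z)\ge\ell(m)-|m|^2$.

In the rows without a conflict, equality holds, because $m$ lies in the convex hull of the letters at which $\ell(u)=|u|^2$. These letters are $(2,0),(-2,\pm1)$ in the second row, and $(2,0),(-2,1),(-1,2)$ in the seventh. Thus a probe costs $b-\beta j$ without a conflict, and at least $b-\beta j+0.3$ with one. If every letter moves by at most $\theta\le1/2$, these lower bounds drop by at most $5\theta$.

*The remaining data.* The sites and posts are also data points, and $n$ counts all three kinds. Let $A=60000n^3+1$. A site $s$ has weight $w_s=A-\beta_s$, where $\beta_s\le1$ is the sum of $\beta$ over its rooms. A post has weight $(nA+1)(40nA)^2$. Let $L$ be the number of posts plus $k$. For every set $S$ of $k$ sites,

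$$\sum_{s\notin S}w_s+\sum_{\text{rooms}}(b-\beta j)=\sum_sw_s+\sum_{\text{rooms}}b-kA=:\tau_0\le nA.\tag{8}$$

If $S$ is independent, use $S$ and the posts as letters. Each remaining site splits between its two nearest posts at cost $1$. By (8), the total cost is at most $\tau_0$.

Now suppose that $G'$ has no independent set of size $k$, and that some $Z$ with $|Z|\le L$ costs at most $\tau_0+0.1$. We derive a contradiction, even if the squared distances in the definition of $e$ are truncated at $R^2$, where $R$ is the diameter of the data plus $2$.

Every post has a letter within distance $1/(40nA)$. Choosing one for each post leaves at most $k$ *free* letters. Let $S$ be the set of sites within distance $1$ of a free letter. Sites are more than $2$ apart, so $|S|\le k$. All posts are at distance at least $1$ from all sites. The sites outside $S$ therefore contribute at least

$$\sum_{s\notin S}w_s-0.05\ \ge\ \tau_0-5n-0.05+(k-|S|)A.\tag{9}$$

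It follows that $|S|=k$, and that the sites in $S$ contribute at most $6n$. Each of them thus has a letter within distance $\sqrt{6n/(A-1)}=1/(100n)$.

All letters are now accounted for. Each lies within $1/(100n)$ of a post or of a site of $S$, so the truncation has no effect. Since $S$ contains a conflict, the probes contribute at least $\sum(b-\beta j)+0.3-0.05$. Adding the left side of (9) and using (8), the cost is at least $\tau_0+0.2$. This is a contradiction.

*Passing to the simplex.* Place the origin at a data point, and map the plane onto the affine hull of $\Delta$ by

$$\iota(u)=\tfrac19\big[(1,4,4)+\kappa u_1(2,2,-4)+\kappa u_2(2,-4,2)\big].$$

The Hessian of $\phi\circ\iota$ at the origin is $\kappa^2$ times the identity. For a data point $u$, for $|u'-u|\le R$, and for small $\kappa R$, Taylor's theorem gives

$$D(\iota(u')\|\iota(u))=\tfrac12\kappa^2|u'-u|^2\big(1+O(\kappa R)\big).$$

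The divergence increases along rays from $\iota(u)$. So the corresponding lower bound, with the distance truncated at $R$, holds throughout $\Delta$. The relative gap between the two cases is $0.1/\tau_0=\Omega(n^{-4})$, and an inverse-polynomial rational $\kappa$ preserves half of it. ∎

Theorem 12 does not exclude a constant-factor approximation with exactly $L$ letters when $q=3$. We leave that question open.

## Appendix: Finding a Good Exchange

We use the following consequence of cylindrical algebraic decomposition [23]. Given a finite list of rational polynomials, in dense form and in a fixed number of variables, one can list in polynomial time all their realizable sign patterns, with a real algebraic point realizing each. Such a point can be approximated to $k$ bits in time polynomial in $k$ and the input length.

**Lemma 13.** Fix $q$ and $M$. Given rational data, a rational set $Z\subset\Delta$ and a rational $\eta\in(0,1/2)$, an exchange minimizing $\mathrm{cost}(\mathcal E\cup Z)$ to within $\eta$ can be found in polynomial time. The new letters are rational and have $O(\log(1/\eta))$ bits.

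*Proof:* Enumerate the polynomially many sets of letters to be deleted. The new letters are described by at most $Mq$ real variables.

Approximate $t\log t$ on $[0,1]$ to within $\eta/(8q)$ by a piecewise polynomial with rational coefficients. It suffices to use zero near the origin, and Taylor polynomials of degree $O(\log(1/\eta))$ on $O(\log(1/\eta))$ intervals $[2^{-i-1},2^{-i}]$. This changes the value of $\mathbb E\phi(\mathsf z)$ for any split by at most $\eta/8$. Enumerate the piece to which each variable belongs.

Since $\mathcal E$ is among the letters, the linear program for each data point has an optimal basis of $q$ linearly independent letters. There are polynomially many candidate bases. By Cramer's rule, their feasibility and the comparisons between their values are determined by the signs of polynomially many polynomials of polynomial degree.

List the realizable sign patterns. On each of them, an optimal basis is fixed for every data point, so the objective is a single rational function of polynomial degree and bit length. Binary search on its value, adding one polynomial for each query, finds letters within $\eta/4$ of the overall infimum. Their true cost is within $\eta/2$ of that of the best exchange.

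Finally, round each coordinate of each new letter $z$ down to a multiple of $2^{-k}$, and normalize to obtain $z'\in\Delta$. Then $z=(1-\theta)z'+\theta u$ for some $u\in\Delta$ and $\theta\le q2^{-k}$. Splitting $z$ over $\{z'\}\cup\mathcal E$ costs at most

$$H(z)-(1-\theta)H(z')\le h_2(\theta)+\theta\log q,$$

where $h_2$ is the binary entropy function. This is at most $\eta/2$ for some $k=O(\log(1/\eta))$. Composing these splits with the splits of the data points completes the proof. ∎
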